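\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newcommand{\normf}[1]{\|{#1}\|_F}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\top}
\newcommand{\cE}{{\mathcal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title[Spectral Initialization for Quadratic Equations]{The Sample Complexity of
Spectral Initialization for Systems of Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the initial guess for recovering a rank $r$ matrix $X\in\R^{n\times r}$
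from $m$ noiseless Gaussian measurements $y_i=a_i^\T XX^\T a_i$. Let
$\sigma_1\ge\cdots\ge\sigma_r$ be the nonzero eigenvalues of $XX^\T$ and let
$\kappa=\sigma_1/\sigma_r$. The spectral method of Huang and Xu uses
$O(nr^3\kappa^2)$ measurements to come within Frobenius distance
$\sqrt{\sigma_r/8}$ of the solution set. We determine how far any choice of weights
can improve this, when the spectrum is fixed and $m,n\to\infty$ proportionally. For
every spectrum we give a closed formula for the optimal ratio $m/n$, up to universal
constants. Its worst case has order $\kappa^{(r-1)/2}$ for $r\le4$,
$\kappa^2/\log(2\kappa)$ for $r=5$, and $r^2\kappa^2$ for $r\ge6$. Order $nr^2$
measurements are needed even if $\kappa=1$. The lower bound allows arbitrary weights
computed from the $y_i$, arbitrary eigenvectors, and a separate weighted matrix for
each column. It is attained by one matrix whose weights are a mixture of
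exponentials.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup.}
Let $X\in\R^{n\times r}$ have rank $r$. We observe independent vectors
$a_i\sim\mathcal N(0,I_n)$ together with
\[
 y_i=a_i^\T XX^\T a_i,\qquad i=1,\ldots,m .
\]
The data determine at most $XX^\T$, whose nonzero eigenvalues we denote by
$\sigma_1\ge\cdots\ge\sigma_r$. We put $\kappa=\sigma_1/\sigma_r$ and measure errors by
$d(U)=\min_{O\in\mathcal O(r)}\normf{XO-U}$, where $\mathcal O(r)$ is the orthogonal
group.

Nonconvex methods for this problem usually start from eigenvectors of a matrix
$\sum_iw_ia_ia_i^\T$. Huang and Xu \cite[Theorem 4.1]{HX} take truncated values of
$y_i$ as weights. Their theorem gives
\begin{equation}\label{ball}
 d(U_0)\le\sqrt{\sigma_r/8}
\end{equation}
with high probability when
\begin{equation}\label{hx}
 m\ge C\,nr\,\normf{X}^4/\sigma_r^2 ,
\end{equation}
and their descent stage starts from the ball \eqref{ball}. The right side of
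\eqref{hx} lies between $Cnr^3$ and $Cnr^3\kappa^2$, although there are only $nr$
unknowns. We ask how much of this excess can be removed within the following class.

\begin{definition}\label{class}
A \emph{weighted matrix} is $Y=\sum_{i=1}^mw_ia_ia_i^\T$, where $w\in\R^m$ is any
measurable function of $\mathbf y=(y_1,\ldots,y_m)$. A \emph{spectral initializer}
outputs $U_0=(c_1u_1,\ldots,c_ru_r)$, where $u_j$ is a unit eigenvector of a weighted
matrix $Y_j$, selected as a measurable function of $(\mathbf y,Y_j)$. The real numbers
$c_j$ are arbitrary and may even depend on $X$. All rules may depend on $n$, $m$ and
the spectrum.
\end{definition}

\subsection{Related work}
\subsubsection{Low rank matrix recovery}
Convex programming recovers $XX^\T$ from $O(nr)$ measurements \cite{KRT}. Spectral
initialization followed by gradient descent is analysed in \cite{SWW,HX,LMCC}. These
papers give sufficient conditions for particular weights. For dense Gaussian sensing
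matrices, St\"oger and Zhu \cite{SZ} obtain a sample size of order $nr\kappa^2$, and
Li and Huang \cite{LH} trace the factor $\kappa^2$ to the spectral initialization.
For matrix completion, Cai, Lu and You \cite{CLY} prove that the ordinary spectral
estimator needs a factor $\kappa^2$. Their lower bound concerns that one estimator.

\subsubsection{Phase retrieval and multi-index models}
For $r=1$, the asymptotic performance of spectral methods was found by Lu and Li
\cite{LL}. The weights were optimized by Mondelli and Montanari \cite{MM} and by Luo,
Alghamdi and Lu \cite{LAL}. Exponential weights appear in the initialization of Gao
and Xu \cite{GX}, and the use of the smallest measurements in \cite{CFL}.

For fixed $r$ and $m$ proportional to $n$, Kova\v{c}evi\'c, Zhang and Mondelli
\cite{KZM} describe the top eigenvectors for a fixed bounded weight function. They
find the optimal threshold for correlating with at least one direction of the signal.
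See \cite{DDMKL,KMP} for related thresholds with matrix-valued weights. Condition
\eqref{ball} is different: it requires every direction, including the weakest.

The closest work on all directions is by Defilippis, Krzakala, Loureiro and Maillard
\cite{DKLM}. They treat additive models with power-law coefficients and Gaussian
noise of fixed variance. They obtain optimal error rates, and show that a direction
appears at a sample size governed by the inverse square of its coefficient. This
corresponds to the factor $\kappa^2$. We treat all spectra without noise, and find
that the factor $\kappa^2$ is necessary in the worst case exactly when $r\ge6$.

\subsection{Our contribution}
Set $\sigma_k=0$ for $k>r$, and define
\begin{equation}\label{par}
 \rho=\Big(\sum_{k\ge\min(5,r)}\sigma_k^2\Big)^{1/2},\qquad
 \Pi=\prod_{k=1}^4\sqrt{\rho+\sigma_k},\qquad
 L=\log\Big(2+\frac{2\sigma_4}{\rho}\Big),
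\end{equation}
\begin{equation}\label{psi}
 \Lambda=\frac L\Pi,\qquad
 \Psi=\frac{1}{\sigma_r\Lambda}\sum_{k=1}^r\frac1{\sigma_k}.
\end{equation}
Fix the spectrum and let $n\to\infty$ with $m/n\to\delta$. We prove the following,
with constants that depend neither on $r$ nor on the spectrum.
\begin{itemize}
\item If $\delta\le c\Psi$ and $X$ has a uniformly random orientation, every spectral
initializer violates \eqref{ball} with probability tending to one.
\item If $\delta\ge C\Psi$, an explicit spectral initializer, which knows only the
data and $r$, satisfies \eqref{ball} with probability tending to one.
\item If $r\ge3$ and $\delta\ge C\Psi$, the best squared error of a spectral
initializer has order $\sigma_r\Psi/\delta$.
\end{itemize}
The table compares the orders of $m/n$, in the worst case over spectra with condition
number at most $\kappa$.
\[
\begin{array}{c|ccccc}
 & r=2&r=3&r=4&r=5&r\ge6\\ \hline
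 \text{condition \eqref{hx}}&\kappa^2&\kappa^2&\kappa^2&\kappa^2&r^3\kappa^2\\
 \text{optimal}&\kappa^{1/2}&\kappa&\kappa^{3/2}&\kappa^2/\log(2\kappa)&r^2\kappa^2
\end{array}
\]
Thus for $r\ge6$ one factor $r$ can be removed from the worst case of \eqref{hx}, and
nothing more. For $r\le5$ the dependence on $\kappa$ improves.

The spectrum $(1,\ldots,1,1/\kappa)$ explains the change. The weakest direction
shifts a $\chi^2_{r-1}$ variable by an amount of order $1/\kappa$. The Fisher
information for such a shift is finite precisely when $r-1\ge5$. In lower rank, the
measurements near zero are disproportionately informative.

\subsection{Organization}
Section 2 collects notation and tools. Section 3 describes the algorithm. The results
are stated in Section 4 and proved in Section 5, from three estimates that are
established in the Appendix.

\section{Preliminaries}
\subsection{Notations}
Throughout, $r$ and the spectrum are fixed, and $m/n\to\delta\in(0,\infty)$. The
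constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ are universal.
Constants in $O(\cdot)$ may depend on the fixed parameters. We write $o(1)$ for a
quantity tending to zero in probability, and \emph{with high probability} means with
probability tending to one.

We may assume $X=V\diag(\sqrt{\sigma_k})$, where $V=(v_1,\ldots,v_r)$ has orthonormal
columns. Complete $V$ to an orthogonal matrix $(V,V_\perp)$ and put $N=n-r$. Let $G$
and $B$ have rows $g_i=V^\T a_i$ and $b_i=V_\perp^\T a_i$. Then
$y_i=\sum_k\sigma_kg_{ik}^2$, and $B$ is independent of $(G,\mathbf y,w)$. With
$W=\diag(w)$, a weighted matrix has blocks
\[
 Y_{11}=G^\T WG,\qquad Y_{21}=B^\T WG,\qquad Y_{22}=B^\T WB .
\]
For $\zeta=\lambda+\mathrm i\eta$ outside the spectrum of $Y_{22}$, define
\[
 R=(Y_{22}-\zeta)^{-1},\quad s=\tr R,\quad M=W-WBRB^\T W,\quad D=G^\T MG-\zeta .
\]
The matrix $D$ is the Schur complement of $Y_{22}-\zeta$ in $Y-\zeta$. In particular,
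$V^\T(Y-\zeta)^{-1}V=D^{-1}$ for $\eta>0$.

Let $y=\sum_k\sigma_kg_k^2$ denote a generic measurement, let $\chi$ be an independent
$\chi_2^2$ variable, and put $h_k(y)=\E[g_k^2\mid y]-1>-1$. Weighting a $\chi_1^2$ law
by its argument gives a $\chi^2_3$ law. Together with Gaussian integration by parts,
this yields
\begin{equation}\label{bias}
 \E[f(y)(1+h_k(y))]=\E f(y+\sigma_k\chi),\qquad
 \E[f(y)h_k(y)]=2\sigma_k\E f'(y+\sigma_k\chi),
\end{equation}
the first for bounded $f$ and the second for $f\in C_c^\infty(\R)$.

\subsection{Lemmas}
We use three standard facts. The first is a form of the Hanson--Wright inequality. The
second is Bernstein's inequality combined with a $1/4$-net of the sphere.

\begin{lemma}[\cite{RV}]\label{hw}
Let $\xi$ have independent centered coordinates bounded by $K$, and let $M$ be a real
matrix. For $t\ge K^2\normf M$,
\[
 \PP\big(|\xi^\T M\xi-\E\xi^\T M\xi|>t\big)\le2\exp\big(-ct/(K^2\normf M)\big).
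\]
\end{lemma}

\begin{lemma}[see \cite{V}]\label{bulk}
For fixed $w$, with probability at least $1-2e^{-N}$,
\[
 \|B^\T WB-(\tr W)I\|\le C\big(\sqrt N\|w\|_2+N\|w\|_\infty\big).
\]
\end{lemma}

\begin{lemma}[\cite{PR}]\label{signs}
A list of $P$ real polynomials in two variables, of degree at most $\ell\ge1$,
realizes at most $C(\ell P)^2$ sign vectors in $\{-,0,+\}^P$.
\end{lemma}

We also need a symmetry.

\begin{lemma}\label{sym}
Let $V$ be uniformly distributed and independent of the $a_i$, and let $Y$ be a
weighted matrix. Given $(\mathbf y,Y)$, the law of $V$ is invariant under every
orthogonal matrix that commutes with $Y$.
\end{lemma}
\begin{proof}
Write $V=OV_0$ and $a_i=Oa_i^0$, where $V_0$ is fixed and $O$ is Haar distributed and
independent of the Gaussian vectors $a_i^0$. Then $\mathbf y$ and
$Y_0=\sum_iw_ia_i^0(a_i^0)^\T$ are functions of the $a_i^0$, and $Y=OY_0O^\T$. Given
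the $a_i^0$ and $Y$, the matrix $O$ is uniform on $\{O:OY_0O^\T=Y\}$. This is a coset
of the group of orthogonal matrices commuting with $Y$.
\end{proof}

\section{Exponential-type Spectral Initialization}
The descent step of \cite{HX} damps the $i$-th measurement by $e^{-ty_i}$, with $1/t$
a multiple of the mean of $y$. We put such weights into the initialization, average
over a range of $t$, and use the \emph{smallest} eigenvalues. Define
\begin{equation}\label{weight}
 T(y)=\int_{t_0}^{t_1}e^{-t(y-y_0)_+}\,dt,\quad
 t_0=\frac1{2(\rho+\sigma_4)},\quad t_1=\frac1\rho,\quad
 y_0=\sum_{k\ge5}\sigma_k-2\rho .
\end{equation}
The shift $y_0$ centers the contribution of the eigenvalues beyond the fourth. The
average over $t$ gains the factor $L=\log(t_1/t_0)$.

\begin{algorithm}[H]
\caption{Exponential-type Spectral Initialization}\label{alg}
\textbf{Input:} the data $(a_i,y_i)_{i\le m}$ and the rank $r$.
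\begin{enumerate}
\item Let $K_j$ be the $j$-th cumulant of the empirical law of the $y_i$. Let
$\hat\sigma_1\ge\cdots\ge\hat\sigma_r$ be the moduli of the complex numbers $z_k$
determined by $\sum_{k=1}^rz_k^j=K_j/(2^{j-1}(j-1)!)$, $1\le j\le r$.
\item Define $\hat T$ by \eqref{weight} with $\hat\sigma$ in place of $\sigma$, and
form $Y=\frac1m\sum_i\hat T(y_i)a_ia_i^\T$.
\item Let $u_1,\ldots,u_r$ be orthonormal eigenvectors for the $r$ smallest
eigenvalues $\lambda_1\le\cdots\le\lambda_r$ of $Y$.
\end{enumerate}
\textbf{Output:} $U_0=(\sqrt{\hat\sigma_1}\,u_1,\ldots,\sqrt{\hat\sigma_r}\,u_r)$.
\end{algorithm}

The $j$-th cumulant of $y$ is $2^{j-1}(j-1)!\sum_k\sigma_k^j$. The law of large
numbers, Newton's identities and the continuity of polynomial roots therefore give
\begin{equation}\label{consistent}
 \hat\sigma_k=\sigma_k+o(1),\qquad \sup_y|\hat T(y)-T(y)|=o(1).
\end{equation}

\section{Main results}
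In all statements the spectrum is fixed and $n\to\infty$ with $m/n\to\delta$. We begin
with the guarantee for Algorithm \ref{alg}.

\begin{theorem}\label{upper}
There are universal constants $C_0\ge8C_1>0$ with the following property. If
$\delta\ge C_0\Psi$, then for every $V$ the output of Algorithm \ref{alg} satisfies,
with high probability,
\[
 d(U_0)^2\le C_1\sigma_r\Psi/\delta\le\sigma_r/8 .
\]
\end{theorem}

The next theorem shows that no other weights do better.

\begin{theorem}\label{lower}
There is a universal constant $c_0>0$ with the following property. Let $V$ be
uniformly distributed and independent of the $a_i$. Suppose that $r\ge3$ or
$\delta\le c_0\Psi/3$, and put
\[
 \cE=\sigma_r\min\{3,\;c_0\Psi/\delta\}.
\]
\begin{enumerate}
\item[(a)] Every spectral initializer satisfies $d(U_0)^2\ge\cE/5$ with high
probability.
\item[(b)] If $U_0\in\R^{n\times r}$ is any measurable function of $\mathbf y$ and one
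weighted matrix, then $\PP(d(U_0)^2>\cE/24)\ge1/60$ for all large $n$.
\end{enumerate}
\end{theorem}

For $\delta\le c_0\Psi/3$ we have $\cE=3\sigma_r$, so both parts rule out a high
probability guarantee of \eqref{ball}. Let $\delta^*(\sigma)$ be the infimum of those
$\delta$ for which some spectral initializer satisfies \eqref{ball} with high
probability, for every choice of $V$.

\begin{corollary}\label{cor}
For every $r\ge1$ and every spectrum, $\delta^*(\sigma)\asymp\Psi$. In particular,
$\delta^*\asymp r^2$ if $\kappa=1$, and
\[
 \delta^*\asymp\prod_{k=1}^r\sqrt{\frac{\sigma_k}{\sigma_r}}\quad(r\le4),\qquad
 \delta^*\asymp\frac{\sqrt{\sigma_1\sigma_2\sigma_3\sigma_4}}
 {\sigma_5^2\log(2+2\sigma_4/\sigma_5)}\quad(r=5).
\]
Moreover,
\[
 \sup_{\sigma_1/\sigma_r\le\kappa}\delta^*(\sigma)\asymp
 \begin{cases}\kappa^{(r-1)/2},&r\le4,\\ \kappa^2/\log(2\kappa),&r=5,\\
 r^2\kappa^2,&r\ge6.\end{cases}
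\]
\end{corollary}

\begin{remark}
Any condition $m\ge F(\sigma)n$ that guarantees \eqref{ball} with high probability for
a spectral initializer must have $F\gtrsim\Psi$. In the other direction, Theorem
\ref{upper} is asymptotic, unlike \eqref{hx}: the dimension from which it applies may
depend on the spectrum. The lower bound concerns the initial guess only. It does not
apply to multistage methods whose weights depend on earlier estimates, to convex
programs, or to convergence from outside the ball \eqref{ball}.
\end{remark}

\section{The proof of the main results}
Two lemmas show how $\Lambda$ enters the two bounds. The quantity
$\E[h_k^2/(1+h_k)]$ in the first is familiar from the optimal weights of
\cite{MM,LAL}. The point here is its size for an arbitrary spectrum.

\begin{lemma}\label{info}
If $r\ge3$, then $\E[h_k^2/(1+h_k)]\lesssim\sigma_k^2\Lambda$ for every $k\le r$. If
$r\le2$, then $\E|h_r|\lesssim1/\Psi$.
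\end{lemma}

\begin{lemma}\label{wt}
Put $\bar T=\E T(y)$, $\Gamma_k=\bar T-\E T(y+\sigma_k\chi)$ and
$F_k=\E T(y+\sigma_k\chi)^2$. Then $0<T\le1/\sigma_r$, and
\[
 \E T(y)^2\lesssim\Lambda,\qquad
 \Gamma_1\ge\cdots\ge\Gamma_r\gtrsim\sigma_r\Lambda,\qquad
 \sum_{k=1}^r\frac{\sigma_kF_k}{\Gamma_k^2}\lesssim\sigma_r\Psi .
\]
\end{lemma}

The third estimate describes $D$ with no assumption on the size or sign of the
weights. For $\theta>0$ let
\[
 \Omega_\theta=\{\zeta=\lambda+\mathrm i\eta:\ \eta>0,\ \eta\im s\ge\theta N\},
\]
and define
\[
 \omega_i=\frac{w_i}{1+w_is},\qquad D_k=\sum_{i=1}^m\omega_i(1+h_k(y_i))-\zeta .
\]
Since $\im\omega_i=-|\omega_i|^2\im s$, we have
\begin{equation}\label{ward}
 |\omega_i|\le\frac1{\im s},\qquad
 -\im D_k=\eta+\im s\sum_i|\omega_i|^2(1+h_k(y_i)).
\end{equation}

\begin{prop}\label{res}
Fix $\theta>0$. For any sequence of weighted matrices, uniformly in
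$\zeta\in\Omega_\theta$,
\[
 \|D-\diag(D_1,\ldots,D_r)\|=o(1)\,\eta,\qquad
 \sum_i\omega_i-\zeta=\frac Ns+o(1)\,\eta .
\]
\end{prop}

\subsection{The lower bound}
Assume the hypotheses of Theorem \ref{lower}. For $r\ge3$ put
$\gamma_k=\min\{3,c_0/(\delta\sigma_k^2\Lambda)\}$. For $r\le2$ put $\gamma_r=3$ and
$\gamma_k=0$ for $k<r$. Then
\begin{equation}\label{gam}
 0\le\gamma_1\le\cdots\le\gamma_r\le3,\qquad\sum_k\sigma_k\gamma_k\ge\cE .
\end{equation}
Indeed, either $\gamma_r=3$, or the sum equals $c_0\sigma_r\Psi/\delta$.

\begin{prop}\label{eig}
Let $c_0$ be small enough. Let $u_1,\ldots,u_n$ be an orthonormal eigenbasis of a
weighted matrix $Y$, selected as a function of $(\mathbf y,Y)$. Write
$u_j=Vp_j+V_\perp q_j$. Then, uniformly in $j$,
\[
 \|q_j\|^2\ge\sum_{k=1}^r\gamma_kp_{jk}^2-o(1).
\]
\end{prop}
\begin{proof}
Let $u=Vp+V_\perp q$ be one of the basis vectors, with eigenvalue $\lambda$.

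Suppose first that $\lambda$ has multiplicity at least $N/8$ in $Y_{22}$. Its
multiplicity in $Y$ is then at least $N/8-r\ge n/9$. By Lemma \ref{sym}, the
projection of $v_k$ on such an eigenspace has a uniformly random direction. Spherical
concentration and a union bound give $\|p\|=o(1)$ for all these basis vectors at once,
and the assertion follows.

Otherwise, $\eta|s(\lambda+\mathrm i\eta)|$ tends to a limit below $N/8$ as
$\eta\to0$, and to $N$ as $\eta\to\infty$. Choose $\eta$ with $\eta|s|=N/8$. By the
Cauchy--Schwarz inequality,
\[
 \eta\im s=\eta^2\normf R^2\ge\eta^2|s|^2/N=N/64 .
\]
Thus $\zeta\in\Omega_{1/64}$ and $|\omega_i|\le64\eta/N$. We claim that with high
probability, for all such $\zeta$ and all $k$,
\begin{equation}\label{claim}
 |D_k|\ge(1+\gamma_k)\eta .
\end{equation}
For $\gamma_k=0$ this follows from \eqref{ward}. In general, put
$\Delta_k=\sum_i\omega_ih_k(y_i)$. Proposition \ref{res} gives
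$|D_k|\ge8\eta-|\Delta_k|-o(1)\eta$, so \eqref{claim} holds whenever
$|\Delta_k|\le3\eta$. If $r\le2$, Lemma \ref{info} and the law of large numbers give
$|\Delta_r|\le C\eta\delta/\Psi\le3\eta$, as $c_0$ is small. If $r\ge3$ and
$|\Delta_k|>3\eta$, the same two facts give
\[
 9\eta^2\le\sum_i|\omega_i|^2(1+h_k(y_i))\sum_i\frac{h_k(y_i)^2}{1+h_k(y_i)}
 \le CN\delta\sigma_k^2\Lambda\sum_i|\omega_i|^2(1+h_k(y_i)).
\]
Insert this in \eqref{ward} and use $\im s\ge N/(64\eta)$. We get
$|D_k|/\eta\ge1+c/(\delta\sigma_k^2\Lambda)$, which proves \eqref{claim} for
$c_0\le c$.

The spectral theorem gives $uu^\T\preceq\eta\im(Y-\zeta)^{-1}$, and hence
$pp^\T\preceq\eta\im D^{-1}$. Both $D^{-1}$ and $\diag(D_k)^{-1}$ have norm at most
$1/\eta$. So Proposition \ref{res} and \eqref{claim} imply
\[
 pp^\T\preceq\diag\big((1+\gamma_k)^{-1}\big)+o(1)I .
\]
Testing against the vector $((1+\gamma_k)p_k)_k$ gives
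$\sum_k(1+\gamma_k)p_k^2\le1+o(1)$. Since $\|p\|^2+\|q\|^2=1$, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) If $\normf{U_0}>2\normf X$, then $d(U_0)^2\ge\sigma_r\ge\cE/3$. Otherwise
$\sum_jc_j^2$ is bounded. Let $x_k$ be the norm of the $k$-th row of $V^\T U_0$.
Applying Proposition \ref{eig} to each of the $r$ matrices $Y_j$ gives
\[
 \normf{V_\perp^\T U_0}^2\ge\sum_k\gamma_kx_k^2-o(1).
\]
For every $O\in\mathcal O(r)$, the $k$-th row of $V^\T XO$ has norm $\sqrt{\sigma_k}$.
Therefore, by \eqref{gam},
\[
 d(U_0)^2\ge\sum_k\big[(x_k-\sqrt{\sigma_k})^2+\gamma_kx_k^2\big]-o(1)
 \ge\sum_k\frac{\sigma_k\gamma_k}{1+\gamma_k}-o(1)\ge\frac\cE4-o(1).
\]

(b) Take a basis as in Proposition \ref{eig} and independent random signs
$\varepsilon_j$. Put $S=\sum_j\varepsilon_ju_ju_j^\T$ and
$\Theta=\normf{V_\perp^\T SX}$. By Lemma \ref{sym}, the distance from $U_0$ to
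$SX\mathcal O(r)$ has the same law as $d(U_0)$. The sum of these two distances is at
least $\Theta$. Hence
\begin{equation}\label{two}
 \PP(\Theta^2>\cE/6)\le2\,\PP(d(U_0)^2>\cE/24).
\end{equation}
Averaging over the signs gives
$\E_\varepsilon\Theta^2=\sum_j\|q_j\|^2\sum_k\sigma_kp_{jk}^2$. If $\|p_j\|^2<1/4$,
then $\|q_j\|^2\ge\gamma_k/4$ for every $k$. There are at most $4r$ other indices $j$.
For those, Proposition \ref{eig} and Chebyshev's inequality for the oppositely ordered
sequences $(\gamma_k)$ and $(\sigma_k)$ give
\[
 \|q_j\|^2\sum_k\sigma_kp_{jk}^2\ge\|p_j\|^2\sum_k\sigma_k\gamma_kp_{jk}^2-o(1).
\]
As $\sum_jp_{jk}^2=1$, we conclude that $\E_\varepsilon\Theta^2\ge\cE/4-o(1)$. Since
$\Theta$ is the norm of a Rademacher sum in a Hilbert space,
$\E_\varepsilon\Theta^4\le3(\E_\varepsilon\Theta^2)^2$. The Paley--Zygmund inequality
gives $\PP(\Theta^2>\cE/6)\ge1/27-o(1)$, and \eqref{two} completes the proof.
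\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem \ref{upper}]
Here $w_i=\hat T(y_i)/m$. By \eqref{consistent}, we may replace $\hat T$ by $T$ in the
empirical averages below. Given $G$, the rows of $Y_{21}$ are independent with law
$\mathcal N(0,G^\T W^2G)$. The law of large numbers and \eqref{bias} give
\begin{equation}\label{blocks}
 Y_{11}=\diag(\bar T-\Gamma_k)+o(1),\qquad
 Y_{21}^\T Y_{21}=\diag(F_k/\delta)+o(1).
\end{equation}
We have $\delta\ge C_0\Psi\ge C_0/(\sigma_r^2\Lambda)$. For $C_0$ large, Lemmas
\ref{bulk} and \ref{wt} therefore give, with high probability,
\[
 \|Y_{22}-\bar TI\|\le C\Big(\sqrt{\Lambda/\delta}+\frac1{\delta\sigma_r}\Big)
 \le\frac{\Gamma_r}4 .
\]
By positivity and interlacing, $0\le\lambda_k\le\bar T-\Gamma_k+o(1)$ for $k\le r$.
Thus $\lambda_k$ lies in $\mathcal I=[0,\bar T-\Gamma_r/2]$, and
$Y_{22}-\lambda_k\succeq(\Gamma_k/2)I$. Write $u_k=Vp_k+V_\perp q_k$. The eigenvalue
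equation becomes
\begin{equation}\label{eveq}
 D(\lambda_k)p_k=0,\qquad q_k=-(Y_{22}-\lambda_k)^{-1}Y_{21}p_k .
\end{equation}

We next show that directions with different $\sigma_k$ do not mix. On $\mathcal I$ we
have $Y_{22}-\lambda\succeq(\Gamma_r/4)I$. For fixed $\eta\in(0,1]$, the segment
$\mathcal I+\mathrm i\eta$ lies in $\Omega_\theta$ with
$\theta=\eta^2/(1+4\bar T^2)$. On the rectangle $\mathcal I+\mathrm i[0,1]$ we have
$\operatorname{Re}s\ge0$, and $D$, $s/m$ and $m\omega_i$ have Lipschitz constants
$O(1)$. Apply Proposition \ref{res} and then let $\eta\to0$. Uniformly in
$\lambda\in\mathcal I$, we obtain
\[
 D(\lambda)=\diag\big(\varphi_l(x)-\lambda\big)_{l\le r}+o(1),\qquad
 \varphi_l(x)=\E\frac{T(y+\sigma_l\chi)}{1+xT(y+\sigma_l\chi)},
\]
where $x=s(\lambda)/m$ stays in a fixed compact subset of $[0,\infty)$. We have used
\eqref{bias} and the law of large numbers, which is uniform in $x$ by equicontinuity.

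The function $T/(1+xT)$ is nonincreasing, and it is strictly decreasing beyond $y_0$.
So $\varphi_l(x)<\varphi_{l'}(x)$ whenever $\sigma_l>\sigma_{l'}$, with a uniform gap
by compactness. Now $Y-\lambda_k$ is congruent to
$D(\lambda_k)\oplus(Y_{22}-\lambda_k)$, and the second summand is positive definite.
Hence the $k$-th smallest eigenvalue of $D(\lambda_k)$ is zero. By Weyl's inequality,
$\varphi_k(x)-\lambda_k=o(1)$ for $x=s(\lambda_k)/m$. The first equation in
\eqref{eveq} then forces $p_{kl}=o(1)$ whenever $\sigma_l\ne\sigma_k$. The second
equation and \eqref{blocks} give
\[
 \|q_k\|^2\le\frac{4F_k}{\delta\Gamma_k^2}+o(1).
\]

For a maximal set $K$ of indices with equal $\sigma_k$, let $U_K$ and $V_K$ have
columns $u_k$ and $v_k$, $k\in K$. Applying $1-\cos\le\sin^2$ to the principal angles,
\[
 \min_{O\in\mathcal O(|K|)}\normf{U_K-V_KO}^2\le2\normf{(I-V_KV_K^\T)U_K}^2
 =2\sum_{k\in K}\|q_k\|^2+o(1).
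\]
Summing over these sets and using \eqref{consistent} and Lemma \ref{wt}, we get
\[
 d(U_0)^2\le\frac8\delta\sum_k\frac{\sigma_kF_k}{\Gamma_k^2}+o(1)
 \le\frac{C_1\sigma_r\Psi}\delta
\]
with high probability. Finally, enlarge $C_0$ so that $C_0\ge8C_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The two theorems give $\delta^*\asymp\Psi$. Normalize $\sigma_r=1$. If $\kappa=1$,
then $\rho^2\asymp\Pi\asymp r$ and $L\asymp1$, so $\Psi\asymp r^2$.

For $r\le5$ we have $\rho=1$ and $\sum_k1/\sigma_k\asymp1$, which gives the two
displayed formulas. Up to constants, they are largest when
$\sigma_1=\cdots=\sigma_{r-1}=\kappa$.

For $r\ge6$ we always have $\Pi\lesssim r\kappa^2$ and $\sum_k1/\sigma_k\le r$, so
$\Psi\lesssim r^2\kappa^2$. Conversely, let $\max\{5,\lceil r/2\rceil\}$ eigenvalues
equal $\kappa$ and let the others equal $1$. Then $\Pi\ge\rho^2\gtrsim r\kappa^2$,
$L\le\log4$ and $\sum_k1/\sigma_k\ge r/6$.
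\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{info}}
Let $r\ge3$. Write $z=y+\sigma_r\chi=\sum_{k=1}^{r+2}\alpha_kg_k^2$, where
$\alpha=(\sigma_1,\ldots,\sigma_r,\sigma_r,\sigma_r)$. We first prove the Fisher
information bound
\begin{equation}\label{fisher}
 |\E f'(z)|^2\le C\Lambda\,\E f(z)^2,\qquad f\in C_c^\infty(\R).
\end{equation}
Representing the score by Gaussian integration by parts is a standard device, see for
example \cite{NN}. We choose the vector field so that the bound is uniform in $r$.

Let $\tau$ be the largest solution of $\sum_k\min\{1,\alpha_k^2/\tau^2\}=5$. Put
$\beta_k=\min\{1,\alpha_k/\tau\}$, and let $j$ be the number of $\alpha_k$ exceeding
$\tau$. Then $j\le4$ and $\sum_{k>j}\beta_k^2=5-j$, so
$1\le\sum_{k\ge5}\alpha_k^2/\tau^2\le5$. Since
$\rho^2\le\sum_{k\ge5}\alpha_k^2\le3\rho^2$, it follows that
\begin{equation}\label{tau}
 \tau\asymp\rho,\qquad\max\{\alpha_k,\tau\}\asymp\rho+\sigma_k\quad(k\le4).
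\end{equation}
Put $Q=\sum_k\alpha_k\beta_kg_k^2$ and $H=\sum_k\beta_k(g_k^2-1)$. The field
$(\beta_kg_k/(2Q))_k$ has inner product one with $\nabla z$. Its singularity at the
origin has order $1/\|g\|$, which produces no boundary term in dimension $r+2\ge5$.
Integration by parts gives $\E f'(z)=\E[f(z)\Xi]$, where
\[
 \Xi=\frac H{2Q}+\frac{\sum_k\alpha_k\beta_k^2g_k^2}{Q^2},\qquad
 \E\Xi^2\le2\,\E\frac{1+H^2}{Q^2}=2\int_0^\infty t\,\E[(1+H^2)e^{-tQ}]\,dt .
\]
By concavity,
\[
 \ell(t):=\sum_{k>j}\log(1+2t\tau\beta_k^2)\ge(5-j)\log(1+2t\tau).
\]
Under the probability measure proportional to $e^{-tQ}d\PP$, the $g_k$ are independent
centered Gaussians with variances $1/(1+2t\alpha_k\beta_k)$. So $H$ has variance at
most $10$ and mean at most $4+\ell(t)$ in absolute value. Using
$(1+\ell)^2e^{-\ell/2}\lesssim e^{-0.45\ell}$, the inequality
$0.45(5-j)\ge(4-j)/2+1/4$, and \eqref{tau}, we get
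\begin{align*}
 \E[(1+H^2)e^{-tQ}]
 &\lesssim(1+\ell(t))^2e^{-\ell(t)/2}\prod_{k\le j}(1+2t\alpha_k)^{-1/2}\\
 &\lesssim(1+t\rho)^{-1/4}\prod_{k=1}^4(1+t(\rho+\sigma_k))^{-1/2}.
\end{align*}
Multiply the last expression by $t$. For $t\le1/(\rho+\sigma_4)$ the result is at most
$t^{-1/2}\sqrt{\rho+\sigma_4}/\Pi$, with integral $2/\Pi$. For larger $t$ it is at
most $(1+t\rho)^{-1/4}/(t\Pi)$, with integral at most $(L+4)/\Pi$. Thus
$\E\Xi^2\lesssim\Lambda$, and \eqref{fisher} follows.

The identity of Laplace transforms
\[
 \frac1{1+2t\sigma_k}=\frac1{1+2t\sigma_r}
 \Big(\frac{\sigma_r}{\sigma_k}+\frac{1-\sigma_r/\sigma_k}{1+2t\sigma_k}\Big)
\]
shows that $y+\sigma_k\chi$ is distributed as $z$ plus an independent variable.
Conditioning on that variable extends \eqref{fisher} to $y+\sigma_k\chi$. By
\eqref{bias},
\[
 |\E[fh_k]|^2\le4C\sigma_k^2\Lambda\,\E[f^2(1+h_k)],\qquad f\in C_c^\infty(\R).
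\]
Duality in $L^2((1+h_k)d\PP)$ now gives $\E[h_k^2/(1+h_k)]\le4C\sigma_k^2\Lambda$.

Let $r\le2$. By \eqref{bias}, $\E|h_r|$ is the $L^1$ distance between the densities of
$y$ and $y+\sigma_r\chi$. The density of $\sigma_1g_1^2$ decreases on $(0,\infty)$.
Its $L^1$ distance from its translate by $u>0$ is therefore
$2\PP(\sigma_1g_1^2\le u)\le2\sqrt{u/\sigma_1}$. Conditioning on the remaining
variables gives $\E|h_r|\lesssim\sqrt{\sigma_r/\sigma_1}\asymp1/\Psi$. \qed

\subsection{Proof of Lemma \ref{wt}}
Clearly $0<T\le t_1\le1/\sigma_r$, and the $\Gamma_k$ are ordered because $T$ is
nonincreasing. Write
\[
 y-y_0=y'+\xi+2\rho,\qquad y'=\sum_{k\le4}\sigma_kg_k^2,\qquad
 \xi=\sum_{k\ge5}\sigma_k(g_k^2-1).
\]
For $t\in[t_0,t_1]$ and $k\le4$ we have
$t(\rho+\sigma_k)\le1+2t\sigma_k\le4t(\rho+\sigma_k)$. Hence
\begin{equation}\label{Z}
 Z(t):=\E e^{-ty'}=\prod_{k\le4}(1+2t\sigma_k)^{-1/2}\asymp\frac1{\Pi t^2},
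 \qquad t\in[t_0,t_1].
\end{equation}
By Chebyshev's inequality, $\PP(|\xi|\le2\rho)\ge1/2$. On this event
$0\le\xi+2\rho\le4\rho$, and on its complement $T(y)-T(y+\sigma_k\chi)\ge0$. So
\begin{equation}\label{signal}
 \Gamma_k\ge\frac{e^{-4}}2\int_{t_0}^{t_1}Z(t)\frac{2t\sigma_k}{1+2t\sigma_k}\,dt .
\end{equation}
The inequality $e^x(1+2x)^{-1/2}\le e^{x^2}$ for $x\ge0$ gives
$\E e^{-t\xi}\le e^4$ for $0\le t\le2/\rho$. Also $(y+u\chi-y_0)_+\ge y'+\xi+u\chi$
for $u\ge0$. Thus
\begin{equation}\label{noise}
 \E T(y+u\chi)^2\le e^4\int_{t_0}^{t_1}\!\!\int_{t_0}^{t_1}
 \frac{Z(t+t')}{1+2(t+t')u}\,dt'\,dt
 \le2e^4\int_{t_0}^{t_1}\frac{tZ(t)}{1+2tu}\,dt .
\end{equation}
With \eqref{Z}, this gives $\E T(y)^2\lesssim\Lambda$ and $F_k\lesssim\Lambda$.

If $\sigma_k\le\rho$, which includes $k=r$ and all $k\ge5$, then \eqref{Z} and
\eqref{signal} give $\Gamma_k\gtrsim\sigma_k\Lambda$. Hence
$\sigma_kF_k/\Gamma_k^2\lesssim1/(\sigma_k\Lambda)$.

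If $\sigma_k>\rho$, then $k\le4$ and $t\sigma_k\ge1/4$ on $[t_0,t_1]$. Now
\eqref{Z}--\eqref{noise} give $\Gamma_k\gtrsim(\rho+\sigma_4)/\Pi$ and
$F_k\lesssim(\rho+\sigma_4)/(\Pi\sigma_k)$. Since $L\le2(\rho+\sigma_4)/\rho$,
\[
 \frac{\sigma_kF_k}{\Gamma_k^2}\lesssim\frac\Pi{\rho+\sigma_4}
 \le\frac2{\rho\Lambda}\le\frac2{\sigma_r\Lambda}.
\]
There are at most four such $k$. Summing over all $k$ completes the proof. \qed

\subsection{Proof of Proposition \ref{res}}
We use the leave-out method for sample covariance matrices \cite{SB}. The additional
task is uniformity in $\zeta$, since unbounded weights can create arbitrarily many
spectral scales. Condition on $\mathbf y$, and hence on $w$. With high probability
$\max_iy_i\le\sigma_r\log^2n$, which we assume. Then $|g_{ik}|\le\log n$ and
$|h_k(y_i)|\le\log^2n$. Indices with $w_i=0$ contribute nothing and are discarded.

\emph{Step 1: quadratic forms in $B$.}
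For a set $S$ of one or two indices, let $R^S$ be the resolvent of $Y_{22}$ with those
terms removed. Let $\mu_1\le\cdots\le\mu_N$ be the eigenvalues of the reduced matrix.
In its eigenbasis, for $i,j\in S$,
\[
 b_i^\T R^Sb_j-\mathbf 1_{i=j}\tr R^S
 =\sum_{l=1}^N\frac{b_{il}b_{jl}-\mathbf 1_{i=j}}{\mu_l-\zeta},
\]
and the coordinates $b_{il}$ are independent standard Gaussians. By Bernstein's
inequality and a union bound, with high probability all partial sums of the numerators
are at most $\sqrt N\log n$ in absolute value, for all $S,i,j$. The function
$x\mapsto1/(x-\zeta)$ is bounded by $1/\eta$ and has total variation $\pi/\eta$. Also,
removing one term changes the trace of the resolvent by at most $1/\eta$. Summation by
parts therefore gives, simultaneously for all $\zeta$ with $\eta>0$,
\begin{equation}\label{quad}
 b_i^\T R^Sb_j=\mathbf 1_{i=j}\,s+O(\sqrt N\log n/\eta).
\end{equation}

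\emph{Step 2: entries of $M$.}
Let $B_S$ and $W_S$ be the restrictions of $B$ and $W$ to $S$. Woodbury's identity
gives $M_{SS}=(W_S^{-1}+B_SR^SB_S^\T)^{-1}$. For $\zeta\in\Omega_\theta$, the matrix
$(W_S^{-1}+sI)^{-1}=\diag(\omega_i)_{i\in S}$ has norm at most $\eta/(\theta N)$, by
\eqref{ward}. A Neumann series and \eqref{quad} yield
\begin{equation}\label{M}
 M_{ij}=\mathbf 1_{i=j}\,\omega_i+O(\eta N^{-3/2}\log n),\qquad
 \normf M=O(\eta N^{-1/2}\log n).
\end{equation}
By the Sherman--Morrison formula, \eqref{quad} and \eqref{M},
\[
 N+\zeta s=\sum_iw_ib_i^\T Rb_i=\sum_iM_{ii}\,b_i^\T R^{\{i\}}b_i
 =s\sum_i\omega_i+O(\sqrt N\log n),
\]
where we used $|s|\le N/\eta$. Dividing by $s$, whose modulus is at least
$\theta N/\eta$, proves the second assertion.

\emph{Step 3: quadratic forms in $G$.}
Condition also on $B$, on the event of Step 1. The rows $g_i$ are independent, and
their laws are invariant under changing the sign of any coordinate. Hence
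\[
 \E[G^\T MG\mid\mathbf y,B]=\diag\Big(\sum_iM_{ii}(1+h_k(y_i))\Big)_{k\le r}.
\]
By \eqref{M}, replacing $M_{ii}$ by $\omega_i$ costs $O(\eta N^{-1/2}\log^3n)$. Apply
Lemma \ref{hw} to the real and imaginary parts of the symmetric matrix $M$, with $\xi$
a column of $G$ or a sum of two columns. For fixed $\zeta\in\Omega_\theta$, the matrix
$G^\T MG$ is within $O(\eta N^{-1/4})$ of its conditional mean, except with
probability $O(\exp(-N^{1/5}))$.

\emph{Step 4: uniformity.}
By \eqref{M}, the entries of $M/\eta$ have modulus at most one on $\Omega_\theta$, for
large $n$. Compare the real and imaginary part of each entry with each point of
$n^{-3}\mathbb Z\cap[-1,1]$. After multiplication by $\eta|\det(Y_{22}-\zeta)|^2$,
each comparison is the sign of a polynomial in $(\lambda,\eta)$ of degree at most
$2N+1$. There are $O(n^5)$ comparisons. By Lemma \ref{signs}, they divide
$\Omega_\theta$ into $O(n^{12})$ classes, which depend only on $(w,B)$. Within a
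class, the entries of $M/\eta$ vary by at most $2n^{-3}$. So $G^\T MG/\eta$ and its
conditional mean vary by $O(n^{-1}\log^2n)$. Applying Step 3 to one point of each
class, with a union bound, proves the first assertion. \qed

\end{document}
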